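# Choosing a Collaborator Is Hard: Communication Lower Bounds for Distributed Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node with unlabeled data can obtain a model by adapting from another node, and a Wasserstein error bound tells it which node to pick. Distributed systems such as FRuDA rely on making this choice cheaply. We prove that no cheap protocol has the guarantee of the centralized choice. On $d$-bit inputs, we construct instances with two candidates on which the centralized rule has target error $o(1)$, while every protocol that exchanges $2^{o(\sqrt d)}$ bits has expected target error at least $1/2-o(1)$. The protocol may use any number of rounds and output any predictor. We also show that approximating the Wasserstein distance between two datasets within any constant factor takes $2^{\Omega(\sqrt d)}$ bits of interactive communication. The best previously published bound that we know of is linear in $d$. Our bound remains superpolynomial for factors of order $\log d/\log\log d$.

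## 1 Introduction

Unsupervised domain adaptation (uDA) transfers a model to a domain that has no labels. When several trained models are available, the result depends heavily on which one is transferred. Gan et al. [1] call the chosen domain the *collaborator*. Their system, FRuDA, selects it by minimizing an upper bound on the target error, made up of the candidate's own error and its Wasserstein distance to the target. They call this rule Optimal Collaborator Selection (OCS).

Suppose, for example, that a clinic with unlabeled records can adapt from either of two hospitals. Both hospitals have accurate models, but some feature predicts opposite outcomes in their populations. With all the data on one machine, the clinic could compute two distances and pick the hospital that resembles it. FRuDA instead estimates the distances by exchanging discriminator gradients, and treats the cost as negligible. We ask whether any protocol can match the centralized guarantee at low cost.

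**Setup and Challenges.** Each domain resides on its own node. Nodes have unlimited computing power, and we count only the bits they send. A lower bound in this setting faces three difficulties.

- *Interaction.* Adversarial training runs for many rounds, so a bound for sketches or single messages does not apply to it.
- *Approximation.* Selection needs only a rough distance. Hardness of precise estimation is not enough.
- *Accuracy.* A protocol could find a good model without estimating any distance, so the bound must concern the target error itself.

**Contributions.** We overcome all three.

1. We prove that $2^{\Omega(\sqrt d)}$ bits can be necessary to beat random guessing on the target, even when centralized OCS is almost perfect (Theorem 1).
2. We prove the same bound for approximating the Wasserstein distance within any constant factor (Theorem 2).
3. Our main tool shows that two parties with almost equal strings cannot tell whether their differences are scattered or occur in hidden pairs (Theorem 3).

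Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 gives the results and the construction, and Section 5 discusses consequences and limits. The Appendix contains the remaining proofs.

## 2 Preliminaries and Design Goals

### 2.1 Primer on Collaborator Selection

Inputs lie in $\{0,1\}^d$ with the Hamming distance $\operatorname{dist}$. A *domain* is the uniform distribution on a dataset. The distance $W_1(D,D')$ is the minimum of $\mathbb E\operatorname{dist}(u,u')$ over couplings of $u\sim D$ and $u'\sim D'$.

All domains share an unknown labeling function $l:\{0,1\}^d\to[0,1]$. A hypothesis $h$ with values in $[0,1]$ has error $\varepsilon_D(h)=\mathbb E_D|h-l|$. Let candidate $k$ hold a domain $D_k$ and a hypothesis $h_k$, and let $D_T$ be the target. If $h_k$ and $l$ are $\theta$-Lipschitz, then $|h_k-l|$ is $2\theta$-Lipschitz. This gives the bound of Shen et al. [2]:

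$$\varepsilon_{D_T}(h_k)\le \Phi_k:=\varepsilon_{D_k}(h_k)+2\theta\,W_1(D_k,D_T).\tag{1}$$

*Centralized OCS* picks the candidate with the smallest $\Phi_k$. We omit the factor that [1] uses to pass to the cross-entropy loss.

In a *protocol*, nodes broadcast bits for any number of rounds and may use shared randomness. Its *cost* is the worst-case total number of bits.

### 2.2 Design Requirements for a Hard Instance

**A large gap.** The triangle inequality obstructs direct reductions from set disjointness. If intersecting sets are encoded as close domains, then any two nonempty sets are joined through the full set by three close pairs. The gap is therefore at most 3. If disjoint sets are encoded as close, the empty set causes the same problem. We need a different source of hardness.

**Sparse differences.** We encode strings as datasets so that, at a small price, a transport plan can merge the string positions into blocks, and differences within a block can cancel. In the close case, the differences fill whole blocks of one hidden partition and mostly cancel. In the far case, they must survive much more merging, so they must be rare. The communication problem must therefore be hard on strings that agree almost everywhere.

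## 3 Related Work

**Related work for collaborator selection.** FADA [3] and FRuDA [1] are algorithms for distributed uDA, and neither comes with a communication lower bound. Ben-David and Urner [4] and Hanneke and Kpotufe [5] prove that adaptation can be hard for lack of samples. Our bound holds when every node knows its own distribution exactly.

**Related work for Wasserstein estimation.** On the cube, $W_1$ embeds into $L_1$ with distortion $O(d)$ [6, 7], and this is optimal [8]. Chen et al. [9] obtain an $\tilde O(\log N)$ approximation for $N$-point datasets in two passes and polylogarithmic space. Andoni, Indyk and Krauthgamer [10] prove that factor $\alpha$ requires $\Omega(d/\alpha)$ bits. Mai et al. [11] prove bounds for small additive error by reduction from Gap-Hamming. Like [8] and [10], we use linear codes to control the geometry.

| Work | Task | Bits required |
|---|---|---|
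| [10] | $W_1$ within factor $\alpha$ | $\Omega(d/\alpha)$ |
| [11] | Certified transport cost within $\epsilon$ on $[0,1]^d$, $d$ fixed | $\Omega(\epsilon^{-2d/(d+4)})$ |
| Theorem 2 | $W_1$ within factor $\alpha$ | $2^{\sqrt d/\alpha^{O(\alpha)}}$ |
| Theorem 1 | Beat random guessing when $\min_k\Phi_k\le 1/\alpha$ | $2^{\sqrt d/\alpha^{O(\alpha)}}$ |

**Related work for hidden pairings.** The closest result to Theorem 3 is Gavinsky's lower bound for Shifted Approximate Equality [12]. In the notation below, it treats $\tau=\infty$, where the inputs are independent under the null distribution. The idea of combining noise with hypercontractivity comes from [12], which builds on [13]. Hellinger distance between transcripts is a standard tool [14]. Our new step is an induction on the players' views, which reuses one hidden matching through a sequence of hybrids and so reaches sparse differences.

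## 4 Lower Bounds for Distributed Collaborator Selection

### 4.1 Main Results

Throughout, $c$ is a sufficiently large absolute constant, $\alpha\ge2$ is an integer, $d\ge\alpha^{c\alpha}$, and

$$B=2^{\sqrt{d/\alpha^{c\alpha}}}.$$

**Theorem 1 (selection).** There are a number $\theta$, two public $\theta$-Lipschitz hypotheses $h_0,h_1$, and a distribution over instances $(D_0,D_1,D_T,l)$ on $\{0,1\}^d$ with the following properties.

1. In every instance, $l$ is $\theta$-Lipschitz and $\varepsilon_{D_k}(h_k)\le1/B$ for both $k$.
2. In every instance, centralized OCS picks a candidate $b$ with $\Phi_b\le1/\alpha$ and $\varepsilon_{D_T}(h_b)\le1/B$.
3. If the three nodes run any protocol of cost at most $B$ and the target outputs a hypothesis $\hat h$, then
$$\mathbb E\,\varepsilon_{D_T}(\hat h)\ge\frac12-\frac1B.$$

Part 3 holds even if each candidate receives up to $B$ independent labeled examples from its own domain.

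**Theorem 2 (estimation).** There is a threshold $\rho\ge d/\alpha^{c\alpha}$ with the following property. Two nodes holding equal-size datasets in $\{0,1\}^d$ need more than $B$ bits to distinguish $W_1\le\rho$ from $W_1>\alpha\rho$ with success probability $2/3$.

For fixed $\alpha$ we have $B=2^{\Omega(\sqrt d)}$, and $\rho$ is a constant fraction of the diameter. For $\alpha=o(\log d/\log\log d)$ we have $B=2^{d^{1/2-o(1)}}$. For $\alpha\le \log d/(3c\log\log d)$ we still have $B\ge 2^{d^{1/3}}$.

### 4.2 Hidden Pairing of Sparse Noise

Let $J$ be a finite set of *sites* and $\mathcal P$ a partition of $J$. A sample from $N_{\mathcal P}(\tau)$ is a string in $\{0,1\}^J$ that is constant on each block. Each block independently takes the value 1 with probability $(1-e^{-\tau})/2$. We write $N(\tau)$ when the blocks are single sites.

Let $Z*Z'$ denote the law of the XOR of independent samples. Then $N_{\mathcal P}(\sigma)*N_{\mathcal P}(\tau)=N_{\mathcal P}(\sigma+\tau)$.

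In a *$Z$-pair*, Alice holds a uniform string $x$ and Bob holds $y=x\oplus z$, where $z\sim Z$ is independent of $x$. A protocol's *advantage* between two laws is the absolute difference of its acceptance probabilities on the corresponding pairs.

**Theorem 3 (hidden pairing).** Let $M$ be a random perfect matching of $J$ that contains each fixed pair with probability at most $\lambda$. Let $\sigma,\tau\in(0,1]$ and $\kappa=\lceil\log_2(4/\tau)\rceil$. Every protocol of cost $C\ge1$ has advantage at most

$$4\,(600\,C/\sigma^2)^{\kappa}\sqrt\lambda$$

between $N(\sigma+\tau)$ and the mixture over $M$ of $N(\sigma)*N_M(\tau)$.

The proof is in Appendix A.1. It measures how sensitive a transcript is to each pair of sites. The total sensitivity is polynomial in $C$, so under independent noise little of it falls on $M$. We then correlate the noise along $M$ in $\kappa$ steps. Each step changes the players' views by an amount controlled by the sensitivity on $M$, and this in turn controls the sensitivity at the next step.

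### 4.3 From Strings to Domains

**Parameters.** The following depend only on $\alpha$:

$$\gamma=13\alpha,\quad L=2\lceil\log_2(128\gamma)\rceil,\quad \Lambda=20L\gamma,\quad r=2\Lambda+3,\quad \eta=2^{-r},\quad \sigma=\frac{\eta}{128\gamma L}.$$

For an integer $R$, put

$$w=\Lambda R,\qquad m=2^{r-2}w,\qquad t=1024\,m/\eta^2,\qquad \Delta=wt,\qquad \zeta=2^{-m}.$$

Choose the largest $R$ with $70tm\le d$. Since $70tm=\alpha^{O(\alpha)}R^2$, taking $c$ large ensures

$$R\ge c_0r^2\log_2B\qquad\text{and}\qquad \zeta\le\frac1{100B^2},\tag{2}$$

where $c_0$ is any absolute constant we wish.

**The sites.** The sites are the words of a linear code that has many light words, but few words on any small set of coordinates. Lemmas 1–4 are proved in Appendix A.2.

**Lemma 1.** There is a subspace $G\subseteq\mathbb F_2^m$ of size $n\ge2^{m/2}$ such that:

1. At least $2^R$ vectors of $G$ have weight at most $2R$. We call these vectors *light*.
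2. For every $S\subseteq[m]$ of size $w$, the subspace $G_S$ of vectors in $G$ supported on $S$ has size at most $1/\eta$.

**The two noise laws.** Take $J=G$. For a subspace $V$, let $N_V$ refer to the partition into cosets of $V$. Put $V_0=\{0\}$. For $i=1,\dots,L$, choose a uniform light vector $v_i\notin V_{i-1}$ and let $V_i=\operatorname{span}(v_1,\dots,v_i)$. Define

$$Z^{(i)}=N_{V_0}(\sigma)*\cdots*N_{V_{i-1}}(\sigma)*N_{V_i}(\eta-i\sigma).$$

Let $Z_{\rm far}=Z^{(0)}=N(\eta)$. Let $Z_{\rm near}$ be the mixture of $Z^{(L)}$ over $v_1,\dots,v_L$.

**Lemma 2.** Every protocol of cost at most $2B$ has advantage at most $1/(100B)$ between $Z_{\rm far}$ and $Z_{\rm near}$.

**The datasets.** A *record* is a list $(j_1,a_1),\dots,(j_t,a_t)$ of sites $j_i\in G$ with *tags* $a_i\in\{0,1\}$. We encode it in $69tm$ bits as follows.

- Write $j_1,\dots,j_t$ as the rows of a $t\times m$ binary matrix.
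- Encode each **column** with a fixed code $\{0,1\}^t\to\{0,1\}^{5t}$ of minimum distance at least $t$. A greedy choice gives such a code, since a ball of radius $t$ has at most $(5e)^t<2^{4t}$ points.
- Append $64m$ copies of each tag.

If two records differ in $s_1$ columns and $s_2$ tags, their encodings satisfy

$$ts_1+64ms_2\le\operatorname{dist}\le5ts_1+64ms_2.\tag{3}$$

Changing a column costs about the same however many rows change. It is therefore cheap to move all rows along the same few light vectors, and expensive to move them along unrelated ones.

For $x\in\{0,1\}^G$, let $D_x$ be uniform on the encodings of the $n^t$ records with $a_i=x_{j_i}$ for all $i$. We call two domains $D,D'$

- *near* if some coupling has $\operatorname{dist}\le\Delta/\gamma$ with probability at least $1-\zeta$;
- *far* if there are sets $U,U'$ at distance at least $\Delta$ with $D(U),D'(U')\ge1-\zeta$.

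**Lemma 3.** For a $Z_{\rm near}$-pair $(x,y)$, the domains $D_x,D_y$ are near with probability at least $1-\zeta$.

**Lemma 4.** Fix any $x,y_0\in\{0,1\}^G$, and let $y=y_0\oplus z$ with $z\sim Z_{\rm far}$. Then $D_x,D_y$ are far with probability at least $1-\zeta$.

### 4.4 The End-to-End Argument

In both proofs, we pad all points with zeros to dimension $d$.

**Proof of Theorem 2.** Put $\rho=2\Delta/\gamma$. The choice of $R$ gives $70tm\ge d/4$, so $\rho\ge d/\alpha^{c\alpha}$ for large $c$. Near domains have

$$W_1\le\Delta/\gamma+69tm\zeta\le\rho,$$

because $69m\zeta\le1$ and $t\le\Delta/\gamma$. Far domains have $W_1\ge(1-2\zeta)\Delta>\alpha\rho$.

Suppose a protocol of cost $B$ distinguishes the two cases. Alice and Bob build $D_x$ and $D_y$ locally, run it, and announce the answer. By Lemmas 3 and 4, their advantage is at least $1/3-2\zeta$. This contradicts Lemma 2. ∎

**Proof of Theorem 1.** *The instance.* Independently draw a uniform bit $b$, a uniform string $y$, and noises $z\sim Z_{\rm near}$ and $z'\sim Z_{\rm far}$. Set

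$$x^{(b)}=y\oplus z,\qquad x^{(1-b)}=y\oplus z'.$$

Let $\mathcal G$ be the event that $D_{x^{(b)}},D_y$ are near and $D_{x^{(0)}},D_{x^{(1)}}$ are far. Lemmas 3 and 4 give $\Pr[\mathcal G]\ge1-2\zeta$. We condition on $\mathcal G$, and let $U_0,U_1$ be sets witnessing farness.

Obtain $D_0,D_1,D_T$ from $D_{x^{(0)}},D_{x^{(1)}},D_y$ by appending $\Delta$ copies of one independent fair bit. This uses at most $70tm$ coordinates. Let $h_0$ be the fraction of ones in the appended block, and let $h_1=1-h_0$. Writing $u$ for the first $69tm$ coordinates, define

$$\chi(u)=\min\Big\{1,\max\Big\{0,\frac{3\operatorname{dist}(u,U_0)}{\Delta}-1\Big\}\Big\},\qquad l=(1-\chi)h_0+\chi h_1 .$$

*Parts 1 and 2.* Flipping one bit changes $h_0$, $h_1$ or $l$ by at most $\theta:=3/\Delta$. Also, $\chi=k$ within distance $\Delta/3$ of $U_k$. Hence $l=h_k$ outside a set of $D_k$-measure at most $\zeta$. By nearness, $l=h_b$ outside a set of $D_T$-measure at most $2\zeta$. Coupling the appended blocks identically gives

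$$\Phi_b\le\zeta+2\theta\rho=\zeta+12/\gamma\le1/\alpha.$$

On the support of $D_T$ we have $|h_0-h_1|=1$. So (1) gives $\Phi_{1-b}\ge\varepsilon_{D_T}(h_{1-b})\ge1-2\zeta$, and OCS picks $b$.

*Part 3.* Let each candidate generate its own labeled examples, using $h_k$ in place of $l$. This changes the expected error by at most $2B\zeta$. The protocol now depends only on the three datasets, and we may run it without conditioning on $\mathcal G$.

At the end, let the target announce a bit $\hat b$ that equals 1 with probability $\mathbb E_{D_T}|\hat h-h_0|$. Since $h_0$ is Boolean on the support of $D_T$,

$$\Pr[\hat b\ne b]=\mathbb E\,\mathbb E_{D_T}|\hat h-h_b|.$$

Compare the case $b=0$ with the experiment in which both candidates' strings are obtained from $y$ by independent $Z_{\rm far}$ noise. Alice can play candidate 0. Bob can play the other two nodes, sampling $x^{(1)}$ himself. By Lemma 2, $\Pr[\hat b=1]$ changes by at most $1/(100B)$. The same comparison applies to $b=1$. Therefore $\Pr[\hat b\ne b]\ge1/2-1/(100B)$.

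Conditioning on $\mathcal G$ loses at most $2\zeta$, and replacing $h_b$ by $l$ loses at most another $2\zeta$. By (2), the expected target error is at least

$$\frac12-\frac1{100B}-4\zeta-2B\zeta\ge\frac12-\frac1B.\qquad∎$$

## 5 Analysis and Discussion

**Gradient exchange.** Consider a scheme that sends $s$ messages, each with $P$ parameters of $q$ bits. To match centralized OCS on our instances, it needs $sPq>B$. This holds for every discriminator architecture and synchronization schedule. Replacing $W_1$ with a cheaper statistic does not help, because Theorem 1 covers all protocols.

**Euclidean distances and streams.** On the cube, Euclidean distance is $\sqrt{\operatorname{dist}}$. Under this metric, both $W_1$ and $W_2$ are at most $\sqrt{2\Delta/\gamma}$ for near domains and at least $\sqrt\Delta/2$ for far domains. The bound $B$ thus applies to both, with factor $\sqrt\alpha$.

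A streaming algorithm gives a protocol by passing its memory between the nodes. So a constant-factor approximation of $W_1$ for $N$-point datasets needs passes times space at least $2^{\Omega(\sqrt{\log N})}$, even without deletions.

**The role of in-domain error.** The candidates in Theorem 1 err on a vanishing fraction of their data. The following elementary observation shows that these rare errors are essential.

**Proposition 1.** Suppose $l,h_1,\dots,h_K$ are $\theta$-Lipschitz, and candidate $k$ knows a number $e_k$ such that $|h_k-l|\le e_k$ at every point of its dataset. For $\epsilon\in(0,1)$, there is a protocol of cost $O(d\epsilon^{-2}\log(2K)+K\log(2/\epsilon))$ that, with probability at least $0.9$, selects a hypothesis with target error at most

$$\min_k\big(e_k+2\theta W_1(D_k,D_T)\big)+\epsilon.$$

With two candidates and constant accuracy, $O(d)$ bits therefore suffice when the in-domain errors are zero. Errors of only $2^{-\Omega(\sqrt d)}$ can raise the cost to $2^{\Omega(\sqrt d)}$. This distinction matters in FRuDA, where a collaborator is often an earlier target whose model is only approximately correct.

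**Limitations and Future Work.** Our results are worst-case and asymptotic, with very large constants, so they do not conflict with the experiments in [1]. For fixed $\alpha$, the hard datasets have $2^{\Theta(d)}$ points. We do not determine whether the exponent $\sqrt d$ is optimal, or whether superpolynomial bounds hold for factors much larger than $\log d/\log\log d$.

## 6 Conclusion

A Lipschitz labeling function, accurate candidates and a small Wasserstein distance suffice for successful transfer when the data are in one place. We have shown that they do not suffice when the data are distributed and communication is polynomial in the dimension. A guarantee for distributed collaborator selection needs a further assumption, such as pointwise accuracy of the candidates.

## Appendix A: Proofs and Analysis

### A.1 Hidden Pairing (Theorem 3)

*Notation.* Write $x^j$ for $x$ with bit $j$ flipped. We use two standard facts about a real function $F$ on a uniform Boolean cube [15]. They are the hypercontractive inequality

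$$\sum_U\vartheta^{|U|}\hat F(U)^2\le\|F\|_{1+\vartheta}^2\qquad(0\le\vartheta\le1),$$

and the Poincaré inequality

$$\operatorname{Var}F\le\tfrac14\sum_j\mathbb E\big(F(x)-F(x^j)\big)^2.$$

For distributions, put $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Taking marginals does not increase $H$, and total variation distance is at most $H$.

For a positive function $f$, a pair $e=\{j,j'\}$ and a set $E$ of pairs, define

$$\partial_ef(x)=f(x)-f(x^j)-f(x^{j'})+f(x^{jj'}),\qquad \beta_E(f,x)=\sum_{e\in E}\Big(\frac{\partial_ef(x)}{f(x)}\Big)^2 .$$

**Step 1: Smoothing the protocol.** By averaging, we may assume that the protocol is deterministic and that its transcript determines the answer. We modify it in two ways. Each player privately adds $N(\sigma/2)$ noise to their input. Also, each player independently decides, with probability $1/2$, to ignore the input and send fair coins throughout.

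If either player ignores the input, the law of the transcript does not depend on the noise law, because each input alone is uniform. The original advantage is therefore four times the advantage of the modified protocol between $N(\tau)$ and the mixture of $N_M(\tau)$.

The modified transcript $\Pi$ satisfies $\Pr[\Pi=\pi\mid x,y]=f_\pi(x)g_\pi(y)$, where

$$f_\pi(x)=\mathbb E_{z\sim N(\sigma/2)}\,a_\pi(x\oplus z).$$

Here $a_\pi$ is the probability that Alice sends her bits of $\pi$, given her noisy input. It takes values in $[2^{-C-1},1]\subseteq[2^{-2C},1]$. The function $g_\pi$ has the same form.

**Step 2: Total sensitivity.** We claim that for all $\pi$, $x$ and $E$,

$$\beta_E(f_\pi,x)\le\Gamma:=(256\,C/\sigma^2)^2,\tag{4}$$

and likewise for $g_\pi$. Fix $x$ and drop the subscript $\pi$.

Adding $N(\sigma/2)$ is the same as resampling a random set $I$ that contains each site independently with probability $q=1-e^{-\sigma/2}\ge\sigma/4$. Let $a_I$ be $a$ with the coordinates outside $I$ fixed to those of $x$, and let $\mu_I$ be its mean. Then $f(x)=\mathbb E_I\mu_I$. Hypercontractivity with $\vartheta=1/(2C)$ gives

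$$\Big(\sum_{|e|=2}\hat a_I(e)^2\Big)^{1/2}\le\vartheta^{-1}\mu_I^{1/(1+\vartheta)}\le2C\mu_I^{1-\vartheta}\le4C\mu_I ,$$

where the last step uses $\mu_I\ge2^{-2C}$.

For a pair $e$, average $a$ over the noise outside $e$. This leaves a function of two bits. Let $s$ be its top Fourier coefficient. Then $\partial_ef(x)=\pm4(1-q)^2s$. Since $\hat a_I(e)=0$ unless $e\subseteq I$, we also have $\mathbb E_I\hat a_I(e)=q^2s$. The triangle inequality in $\ell_2$ now yields

$$\Big(\sum_{|e|=2}(\partial_ef(x))^2\Big)^{1/2}\le4q^{-2}\,\mathbb E_I[4C\mu_I]=16Cq^{-2}f(x).$$

This proves (4).

**Step 3: The hybrids.** Fix $M$. Let $p=(1-e^{-\tau})/2$, so that $\tau/4\le p\le1/2$. Put $p_i=\min\{2^ip^2,p\}$. In hybrid $i$, the string $x$ is uniform and the noise on each edge of $M$ independently has the law

$$\omega_i(11)=p_i,\qquad\omega_i(01)=\omega_i(10)=p-p_i,\qquad\omega_i(00)=1-2p+p_i.$$

Hybrid 0 is $N(\tau)$. Hybrid $\kappa$ is $N_M(\tau)$, since $2^\kappa p\ge1$. With $\mathbb E_i$ denoting expectation in hybrid $i$, define

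$$\Psi_i=\mathbb E_i\big[\beta_M(f_\Pi,x)+\beta_M(g_\Pi,y)\big].$$

**Step 4: One hybrid step.** We claim that the laws of Bob's view $(y,\Pi)$ in hybrids $i$ and $i+1$ satisfy

$$H^2\le\Psi_i.\tag{5}$$

By symmetry, the same bound then holds for Alice's view $(x,\Pi)$.

Let $\delta=p_{i+1}-p_i=\min\{p_i,p-p_i\}$. All four values of $\omega_i$ are at least $\delta$. So we can sample $\omega_i$ by *marking* the edge with probability $4\delta$, using uniform noise if it is marked and a residual law otherwise. If marked edges instead use noise uniform on $\{00,11\}$, we obtain exactly $\omega_{i+1}$.

Let $Y$ consist of the set $M'$ of marked edges and the values of $x,y$ on unmarked edges. It has the same law in both hybrids. Condition on $Y$. In hybrid $i$, the strings $x,y$ are independent and uniform on the marked edges. In hybrid $i+1$, they are further conditioned to have the same vector of edge parities $\xi\in\{0,1\}^{M'}$.

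For each transcript $\pi$, put

$$\phi(\xi)=\mathbb E[f_\pi(x)\mid Y,\ \xi(x)=\xi],\qquad\psi(\xi)=\mathbb E[g_\pi(y)\mid Y,\ \xi(y)=\xi].$$

Let $\bar\phi,\bar\psi$ be their means over uniform $\xi$, and set $u=\sqrt{\phi/\bar\phi}$ and $v=\sqrt{\psi/\bar\psi}$.

Given $Y$ and $y$, the transcript $\pi$ has probability $g_\pi(y)\bar\phi$ in hybrid $i$ and $g_\pi(y)\phi(\xi(y))$ in hybrid $i+1$. Also $\sum_\pi\bar\phi\bar\psi=1$. Hence the two laws of $(Y,y,\Pi)$ satisfy

$$H^2=2\,\mathbb E_Y\sum_\pi\bar\phi\bar\psi\,\big(1-\mathbb E_\xi[uv^2]\big).\tag{6}$$

Since $1-u\le1$, we have the pointwise bound

$$v^2(1-u)=(1-u)\big(1+2(v-1)+(v-1)^2\big)\le(1-u)+(u-1)^2+2(v-1)^2.$$

Because $\mathbb Eu^2=1$, we have $\mathbb E(u-1)^2=2(1-\mathbb Eu)\le2\operatorname{Var}u$, and likewise for $v$. Taking expectations gives

$$1-\mathbb E[uv^2]\le4(\operatorname{Var}u+\operatorname{Var}v).\tag{7}$$

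Now let $e\in M'$. Flipping one endpoint of $e$ changes its parity, and flipping both does not. Therefore

$$\phi(\xi)-\phi(\xi^e)=\tfrac12\,\mathbb E[\partial_ef_\pi(x)\mid Y,\xi].$$

By Cauchy–Schwarz,

$$\Big(\sqrt{\phi(\xi)}-\sqrt{\phi(\xi^e)}\Big)^2\le\frac{(\phi(\xi)-\phi(\xi^e))^2}{\phi(\xi)}\le\frac14\,\mathbb E\Big[\frac{(\partial_ef_\pi(x))^2}{f_\pi(x)}\,\Big|\,Y,\xi\Big].$$

The Poincaré inequality then gives

$$\bar\phi\operatorname{Var}u=\operatorname{Var}\sqrt\phi\le\tfrac1{16}\,\mathbb E\big[f_\pi(x)\,\beta_M(f_\pi,x)\mid Y\big].$$

Multiply by $\bar\psi$, sum over $\pi$, and average over $Y$. The strings are independent given $Y$ in hybrid $i$, so the right side becomes $\frac1{16}\mathbb E_i\beta_M(f_\Pi,x)$. The same argument applies to $v$. Substituting in (6) and (7) gives $H^2\le\Psi_i/2$, which proves (5).

**Step 5: Induction.** Pointwise, $P'\le2P+2(\sqrt P-\sqrt{P'})^2$. So every function $F$ with values in $[0,\Gamma]$ satisfies

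$$\mathbb E_{P'}F\le2\,\mathbb E_PF+2\Gamma H^2(P,P').$$

Each of the two terms in $\Psi_i$ is the expectation of a function of one player's view, and this function is bounded by (4). Thus (5) gives

$$\Psi_{i+1}\le(2+4\Gamma)\Psi_i\le5\Gamma\,\Psi_i.$$

Hybrid 0 does not depend on $M$. Applying (4) to the set of all pairs therefore gives $\mathbb E_M\Psi_0\le2\lambda\Gamma$. By (5) and Jensen's inequality, the modified protocol has advantage at most

$$\sum_{i<\kappa}\mathbb E_M\sqrt{\Psi_i}\le\sum_{i<\kappa}\sqrt{2\lambda\Gamma(5\Gamma)^i}\le(5\Gamma)^{\kappa/2}\sqrt\lambda.$$

Since $\sqrt{5\Gamma}\le600C/\sigma^2$, Step 1 completes the proof. ∎

### A.2 The Construction (Lemmas 1–4)

**Proof of Lemma 1.** Let $G$ be the kernel of a uniformly random $2w\times m$ binary matrix. Then $|G|\ge2^{m-2w}\ge2^{m/2}$.

The number of vectors of weight $R$ is

$$\binom mR\ge(m/R)^R\ge2^{(r-2)R}=2^{2w+R}.$$

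At least $2^R$ of them have the same image under the matrix. Subtracting one of these from each gives $2^R$ light vectors of $G$.

Fix $S$ of size $w$. There are at most $2^{rw}$ linearly independent $r$-tuples supported on $S$, and each lies in $G$ with probability $2^{-2rw}$. The number of sets $S$ is at most $(em/w)^w<2^{rw}$. So some matrix has $\dim G_S<r$ for every $S$. ∎

**Proof of Lemma 2.** Fix $i$ and $v_1,\dots,v_{i-1}$, and reveal these vectors to both players. Translation by $v_i$ defines a random perfect matching $M$ of $J=G/V_{i-1}$. A fixed pair of cosets is matched by at most $2^{i-1}$ of the at least $2^{R-1}$ choices of $v_i$. So we may take $\lambda=2^{L-R}$. Put $\tau=\eta-i\sigma\ge\eta/2$.

Given strings on $J$, the players extend them to $G$ by making them constant on cosets. Both then XOR the same public uniform string. Bob also adds independent noise $N_{V_0}(\sigma)*\cdots*N_{V_{i-2}}(\sigma)$, which is empty for $i=1$. This turns the two input distributions of Theorem 3 into a $Z^{(i-1)}$-pair and a $Z^{(i)}$-pair with $v_i$ random.

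Apply Theorem 3 with $\kappa\le r+3$, average over the revealed vectors, and sum over $i$. The total advantage is at most

$$4L\,(1200B/\sigma^2)^{r+3}\,2^{(L-R)/2}=2^{O(r^2\log B)-R/2}.$$

By (2), this is at most $1/(100B)$. ∎

For the next two proofs, let $V$ be a subspace of $G$. Treat bits as integers and define

$$\delta_V(x,y)=\frac1n\sum_{A\in G/V}\Big|\sum_{j\in A}(x_j-y_j)\Big|.$$

This is the total variation distance between $(j+V,x_j)$ and $(j+V,y_j)$ for uniform $j\in G$. The parameters satisfy

$$m\eta=w/4,\qquad(128\gamma)^2\le2^L\le1/\eta\le m,\qquad n\eta^4\ge2^{m/2}/m^4\ge2m.\tag{8}$$

**Proof of Lemma 3.** Fix $v_1,\dots,v_L$ and put $V=V_L$. The last noise component flips each coset of $V$ with probability at most $\eta/2$. Since $x$ is uniform, such a flip changes the coset sum by a sum of $2^L$ independent signs, whose expected absolute value is at most $2^{L/2}$. The other components together flip each site with probability at most $L\sigma/2$. Hence

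$$\mathbb E\,\delta_V\le\frac\eta2\,2^{-L/2}+\frac{L\sigma}2\le\frac\eta{128\gamma}.$$

The variable $\delta_V$ is an average of $n2^{-L}$ independent variables in $[0,1]$. By Hoeffding's inequality and (8), we have $\delta_V\le\eta/(64\gamma)$ except with probability at most $e^{-n\eta^4}\le\zeta$. Fix such a pair $x,y$.

Within each coset, choose a bijection $j\mapsto j'$ that has $x_j=y_{j'}$ as often as possible. For uniform $j\in G$, the two tags then differ with probability $\delta_V$. Applying this bijection to all $t$ rows couples $D_x$ with $D_y$.

The coupled matrices differ only in columns belonging to the supports of $v_1,\dots,v_L$. There are at most $2LR$ such columns. By the Chernoff bound, more than $\eta t/(32\gamma)$ tags differ with probability at most $e^{-\eta t/(192\gamma)}\le\zeta$. Outside this event, (3) and (8) give

$$\operatorname{dist}\le10LRt+\frac{64m\eta t}{32\gamma}=\frac\Delta{2\gamma}+\frac\Delta{2\gamma}=\frac\Delta\gamma.\qquad∎$$

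**Proof of Lemma 4.** Fix $S\subseteq[m]$ of size $w$, and put $g=|G_S|\le1/\eta$. On each coset of $G_S$, the parity of $z$ takes each value with probability at least $(1-e^{-\eta g})/2\ge\eta g/4$.

The number of cosets $A$ on which $\sum_{j\in A}(x_j-y_j)$ is odd is thus a sum of independent indicators with mean at least $\eta n/4$. By the Chernoff bound and (8), we have $\delta_{G_S}\ge\eta/8$ except with probability at most $e^{-\eta n/32}\le e^{-2m}$. There are at most $2^m$ sets $S$. So with probability at least $1-\zeta$, the bound holds for all of them. Fix such a $y$.

For each $S$, there is now a set $E_S\subseteq G\times\{0,1\}$, invariant under translating the site by $G_S$, such that

$$\Pr_j[(j,x_j)\in E_S]-\Pr_j[(j,y_j)\in E_S]\ge\eta/8.$$

Let $U$ consist of the encoded records of $D_x$ in which, for every $S$, the fraction of entries in $E_S$ is within $\eta/32$ of its mean. Define $U'$ in the same way for $D_y$. By Hoeffding's inequality, each of these sets misses mass at most

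$$2^{m+1}e^{-2t\eta^2/1024}=2^{m+1}e^{-2m}\le\zeta.$$

Take one record from $U$ and one from $U'$. If they differ in at least $w$ columns, (3) gives distance at least $wt=\Delta$.

Otherwise, all differing columns lie in some $S$ of size $w$, so corresponding sites differ by elements of $G_S$. Corresponding entries with equal tags are then both inside $E_S$ or both outside it. The two fractions of entries in $E_S$ differ by at least $\eta/16$. Hence at least $\eta t/16$ tags differ, and the distance is at least $64m\eta t/16=\Delta$. ∎

### A.3 Pointwise Accurate Candidates (Proposition 1)

Define

$$F_k(u)=\min\{1,\ e_k+2\theta\operatorname{dist}(u,\operatorname{supp}D_k)\}.$$

Comparing $u$ with its nearest point in the dataset gives $|h_k(u)-l(u)|\le F_k(u)$. Every coupling of $D_T$ with $D_k$ moves $u$ by at least $\operatorname{dist}(u,\operatorname{supp}D_k)$. Therefore

$$\varepsilon_{D_T}(h_k)\le\mathbb E_{D_T}F_k\le e_k+2\theta W_1(D_k,D_T).$$

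The target broadcasts $O(\epsilon^{-2}\log(2K))$ independent samples. Each candidate returns the sample mean of $F_k$, rounded to within $\epsilon/4$. By Hoeffding's inequality, with probability at least $0.9$ every reply is within $\epsilon/2$ of $\mathbb E_{D_T}F_k$. Selecting the smallest reply gives the claimed error. ∎
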